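\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\name}{MU$^\ell$STREG}

\begin{document}
\title{Convergence of the iterates of a multilevel stochastic regularized first-order method with fixed accuracy probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the multilevel stochastic regularized gradient method of Marini, Porcelli and Riccietti, whose gradient and function estimates may be arbitrarily wrong with a fixed probability. Its gradients are known to tend to zero almost surely. We prove that, for a real analytic objective, the iterates almost surely have finite length and converge as soon as one of their cluster points is not a strict saddle. The algorithm is unchanged, and the required probabilities do not depend on the \L ojasiewicz exponent $\theta$. On the same event the gradient norms are $s$-summable for every $s>2-1/\theta$, a range that is optimal even for exact data. The exception for strict saddles is necessary: for any accuracy probabilities below one, we construct a trigonometric polynomial on which bounded iterates fail to converge. The exception disappears, with the same probabilities, if the threshold in the gradient test grows to infinity, however slowly.
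\end{abstract}

\section{Introduction}

Data fitting and simulation lead to problems of the form
\begin{equation}\label{pb}
\min_{x\in\R^n} f(x),
\end{equation}
in which $f$ is smooth, possibly nonconvex, and accessible only through random estimates. Adaptive methods of STORM type \cite{storm} ask these estimates to be accurate with a fixed probability. Nothing is assumed on the other iterations, so uphill steps may be accepted at any stage of the run.

Marini, Porcelli and Riccietti \cite{mpr} combined this model of the noise with a hierarchy of cheap approximations of $f$. The main theorem on their method, \name{}, states that $\nabla f(x_k)\to0$ almost surely if the accuracy probabilities $\alpha$ and $\beta$ are large enough \cite[Theorem 3]{mpr}. This leaves open whether the iterates converge. Stationary points of data fitting problems are often not isolated, and a sequence can travel along them forever while its gradients vanish.

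For descent methods this is excluded by the \L ojasiewicz inequality $|f-c|^\theta\le\kappa\|\nabla f\|$, where $c=\lim f(x_k)$. The length of the path is bounded by the decrease of $(f(x_k)-c)^{1-\theta}$. In the present setting, however, $f(x_k)$ can fall below $c$ and be brought back by a wrongly accepted step. The odd extension of $t^{1-\theta}$ is convex for $t<0$, so it does not preserve expected decrease, and the loss grows as $\theta$ approaches one.

We show that this obstruction is real, but that it requires negative curvature. Near a point with positive semidefinite Hessian, we split $f$ into a nonnegative part carried by the range of the Hessian and a remainder that varies slowly. A potential that is concave in the first part then decreases in expectation, whatever the value of $\theta$.

\paragraph{Contributions}
\begin{itemize}
\item For the unchanged method we prove that, almost surely, if one cluster point has a positive semidefinite Hessian and satisfies a \L ojasiewicz inequality, then the iterates have finite length and converge to it (Theorem \ref{thm:main}). The point need not be isolated or a local minimizer. No condition on $\alpha,\beta$ is added to those used to prove $\nabla f(x_k)\to0$.
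\item On the same event, $\sum_k\|\nabla f(x_k)\|^s<\infty$ for all $s>2-1/\theta$, and this range is optimal. In particular, only $o(\epsilon^{-1})$ iterations of the whole run have $\|\nabla f(x_k)\|>\epsilon$.
\item If the threshold in the gradient test grows slowly, the condition on the Hessian can be dropped, again with the same $\alpha,\beta$ (Theorem \ref{thm:tight}). Bounded iterates then converge almost surely for every real analytic objective satisfying the standing assumptions.
\item For the unchanged method the condition on the Hessian cannot be dropped, for any $\alpha,\beta<1$, even if $f$ is real analytic (Theorem \ref{thm:counter}).
\end{itemize}

\paragraph{Related work}

\textit{Multilevel methods.} The coarse models used here go back to \cite{nash,gst}. Deterministic regularized versions and their complexity are studied in \cite{calandra,rmar}. The stochastic version is that of \cite{mpr}, which takes its scaling of the regularization from \cite{bergou}.

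\textit{Methods with random models.} Almost sure convergence of the gradients was proved in \cite{storm}, and an expected $O(\epsilon^{-2})$ iteration bound in \cite{blanchet}. Recent work gives high probability bounds under corrupted gradients \cite{sx}, almost sure $O(\epsilon^{-2})$ bounds \cite{dsc1}, and a pathwise analysis when the failure probabilities are summable \cite{dsc2}. These results concern the gradients and need no \L ojasiewicz inequality.

\textit{Convergence of the iterates.} The deterministic argument is due to \L ojasiewicz \cite{loj}; see \cite{ama,ab} for algorithms. Stochastic gradient schemes with prescribed step sizes are treated in \cite{tadic,dk,qiu}, under summability or moment conditions on the errors. Closest to our question are the frameworks based on descent in conditional expectation. The key step of \cite[Proposition 3.7]{frc} assumes that the Lyapunov values eventually stay above their limit, and \cite{zhang} assumes, among other conditions, a deterministic limiting value. Randomized methods with sufficient descent are covered in \cite{yang}. None of these properties follows from the hypotheses on \name{}. A nonsmooth example of nonconvergence for a mini-batch method is given in \cite{kong}.

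\paragraph{Organization of the paper} Section \ref{sec:method} recalls the method, and section \ref{sec:conv} contains the main convergence result. Section \ref{sec:tight} treats the tightened test and section \ref{sec:counter} the counterexample. Section \ref{sec:concl} lists what remains open.

\section{The multilevel stochastic regularized gradient method}\label{sec:method}

In this section we recall \cite[Algorithm 1]{mpr} and isolate the properties of its steps that we need. We write $\delta_k:=1/\lambda_k$ for the inverse of the regularization parameter.

\paragraph{The step computation}
Given an estimate $g_k$ of $\nabla f(x_k)$, the method computes a step $s_k$ and a predicted decrease $\pi_k$. The \textit{fine step} is
$$
s_k=-\delta_k g_k/\|g_k\|,\qquad \pi_k=\delta_k\|g_k\|,
$$
with $s_k=0$ if $g_k=0$. A \textit{coarse step} uses a restriction operator $R_k$ with $\|R_k\|\le\kappa_R$ and a coarse function $\phi_k$ with $L_\phi$-Lipschitz gradient. Both may be random. It is allowed only if $\|R_kg_k\|\ge\kappa_H\|g_k\|$, where $\kappa_H\in(0,1)$. With
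$$
\varphi_k(s):=\phi_k(R_kx_k+s)+\big(R_kg_k-\nabla\phi_k(R_kx_k)\big)^Ts
$$
and a tolerance $\theta_c>0$, one finds $s^*$ such that
\begin{equation}\label{stop}
\varphi_k(s^*)+\tfrac12\lambda_k\|g_k\|\|s^*\|^2\le\varphi_k(0),\qquad
\big\|\nabla\varphi_k(s^*)+\lambda_k\|g_k\|s^*\big\|\le\theta_c\|s^*\|,
\end{equation}
and sets $s_k=R_k^Ts^*$, $\pi_k=\varphi_k(0)-\varphi_k(s^*)$. With more than two levels $s^*$ is found recursively, and only \eqref{stop} matters at the finest level.

\paragraph{The step acceptance}
Given estimates $f_k$ and $f_k^s$ of $f(x_k)$ and $f(x_k+s_k)$, the iteration is \textit{successful} if
\begin{equation}\label{test}
\|g_k\|\ge\eta_2\delta_k\qquad\text{and}\qquad f_k-f_k^s\ge\eta_1\pi_k .
\end{equation}

\begin{algorithm}
\caption{\name{} at the finest level \cite{mpr}}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialization:} Fix $x_0\in\R^n$, $\delta_0,\eta_2>0$ and $\eta_1,\gamma\in(0,1)$.
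\For{$k=0,1,\dots$}
\State {\bf Step:} Obtain $g_k$, and compute $(s_k,\pi_k)$ by a fine or a coarse step.
\State {\bf Acceptance:} Obtain $f_k,f_k^s$. If \eqref{test} holds, set $x_{k+1}=x_k+s_k$ and $\delta_{k+1}=\delta_k/\gamma$. Otherwise set $x_{k+1}=x_k$ and $\delta_{k+1}=\gamma\delta_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis uses the steps only through the following conditions.

\begin{assumption}\label{hp:steps}
There are $\kappa_s\ge1$, $\kappa_d\in(0,1]$ and $\kappa_m\ge0$ such that, whenever $\|g_k\|\ge\eta_2\delta_k$,
$$
\|s_k\|\le\kappa_s\delta_k,\qquad \kappa_d\|g_k\|\delta_k\le\pi_k\le-g_k^Ts_k+\kappa_m\delta_k^2 .
$$
\end{assumption}

The next lemma, a variant of \cite[Lemmas 2--4]{mpr}, shows that they follow from a condition on $\eta_2$ already imposed in \cite[Theorem 1]{mpr}.

\begin{lemma}\label{lem:steps}
Let $\eta_2\ge L_\phi+\theta_c$ and $\bar\kappa:=2\kappa_R(1+L_\phi/\theta_c)$. Then Assumption \ref{hp:steps} holds with $\kappa_s=\max\{1,\kappa_R\bar\kappa\}$, $\kappa_d=\kappa_H^2/8$ and $\kappa_m=L_\phi\bar\kappa^2/2$.
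\end{lemma}

\begin{proof}
The claim is clear for the fine step. For a coarse step let $t=\|g_k\|/\delta_k\ge L_\phi+\theta_c$. Since $\nabla\varphi_k(0)=R_kg_k$, the second condition in \eqref{stop} gives
$$
\kappa_H\|g_k\|\le\|\nabla\varphi_k(0)\|\le(L_\phi+\theta_c+t)\|s^*\|\le2t\|s^*\|,
$$
so $\|s^*\|\ge\kappa_H\delta_k/2$. The first condition and Taylor's theorem give
$$
\tfrac t2\|s^*\|^2\le\pi_k\le-g_k^Ts_k+\tfrac{L_\phi}2\|s^*\|^2 .
$$
The left inequality yields the value of $\kappa_d$. Comparing the outer terms gives $(t-L_\phi)\|s^*\|\le2\kappa_R\|g_k\|$. As $t-L_\phi\ge t\theta_c/(L_\phi+\theta_c)$, we get $\|s^*\|\le\bar\kappa\delta_k$, which yields $\kappa_s$ and $\kappa_m$.
\end{proof}

\section{Convergence theory}\label{sec:conv}

We first state the assumptions on the objective and on the estimates.

\begin{assumption}\label{hp:f}
The function $f$ is bounded from below and $\nabla f$ is $L$-Lipschitz continuous on $\R^n$.
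\end{assumption}

Let $\F_k\subseteq\F_{k+1/2}\subseteq\F_{k+1}$ be a filtration such that $x_k,\delta_k$ are $\F_k$-measurable, $g_k,s_k,\pi_k$ are $\F_{k+1/2}$-measurable, and $f_k,f_k^s$ are $\F_{k+1}$-measurable. We write
$$
G_k:=\|\nabla f(x_k)\|,\qquad \E_k:=\E[\,\cdot\mid\F_k],
$$
and $\Delta Z_k:=Z_{k+1}-Z_k$ for any sequence $Z_k$. Balls $B(x,r)$ are open. For each fixed $k$ the variables $x_k$, $\delta_k$ and $1/\delta_k$ are bounded, so the conditional expectations below exist.

\begin{definition}\label{def:acc}
Given $\kappa_g,\epsilon_f\ge0$, let
\begin{align*}
I_k&:=\{\|g_k-\nabla f(x_k)\|\le\kappa_g\delta_k\},\\
J_k&:=\{|f_k-f(x_k)|\le\epsilon_f\delta_k^2\ \text{ and }\ |f_k^s-f(x_k+s_k)|\le\epsilon_f\delta_k^2\}.
\end{align*}
The estimates are $(\alpha,\beta)$-accurate if $\Prob(I_k\mid\F_k)\ge\alpha$ and $\Prob(J_k\mid\F_{k+1/2})\ge\beta$ for all $k$.
\end{definition}

The event $I_k$ occurs whenever the fine model is fully linear in the sense of \cite{mpr}. Set
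$$
\kappa_e:=\kappa_m+\kappa_g\kappa_s+\frac{L\kappa_s^2}2,\qquad
\zeta:=2\max\Big\{\eta_2,\frac{\kappa_e+2\epsilon_f}{(1-\eta_1)\kappa_d}\Big\}.
$$
Let $q:=(1-\alpha)(1-\beta)$ if $\eta_2\ge2\kappa_e/\kappa_d$, and $q:=1-\beta$ otherwise.

\begin{assumption}\label{hp:ab}
The estimates are $(\alpha,\beta)$-accurate, with
$$
\epsilon_f\le\frac{\eta_1\eta_2\kappa_d}4,\qquad \alpha\beta>\frac12,\qquad q\le\frac{\eta_1\eta_2\kappa_d\gamma^2}{32\kappa_s\zeta}.
$$
\end{assumption}

For $\kappa_d=\kappa_H^2/8$ the bound on $\epsilon_f$ is among the hypotheses of \cite[Theorem 1]{mpr}. The other two conditions hold for all $\alpha,\beta$ close enough to one; see also Remark \ref{rem:source}.

\begin{definition}
A stationary point $\bar x$ is a \L ojasiewicz point with exponent $\theta\in[1/2,1)$ if, for some $\kappa_L>0$ and all $x$ near $\bar x$,
\begin{equation}\label{loj}
|f(x)-f(\bar x)|^\theta\le\kappa_L\|\nabla f(x)\|.
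\end{equation}
If $f$ is $C^2$ near a stationary point $\bar x$, we call $\bar x$ a second-order point when $\nabla^2f(\bar x)\succeq0$, and a strict saddle otherwise.
\end{definition}

Every stationary point of a real analytic function is a \L ojasiewicz point \cite{loj}. This covers the sigmoid least squares problem used in the experiments of \cite{mpr}.

\subsection{Expected decrease}

We begin with the decrease of the usual potential, by the argument of \cite{storm,blanchet}.

\begin{lemma}\label{lem:drift}
Let Assumptions \ref{hp:steps}--\ref{hp:ab} hold.
\begin{enumerate}
\item[(i)] If $G_k\ge\zeta\delta_k$ and $I_k\cap J_k$ occurs, then iteration $k$ is successful.
\item[(ii)] There are $\mu,\sigma_1>0$ such that $\Phi_k:=f(x_k)+\mu\delta_k^2$ satisfies $\E_k\Delta\Phi_k\le-\sigma_1\delta_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $I_k\cap\{\|g_k\|\ge\eta_2\delta_k\}$, Taylor's theorem and Assumption \ref{hp:steps} give
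\begin{equation}\label{true}
f(x_k)-f(x_k+s_k)\ge\pi_k-\kappa_e\delta_k^2 .
\end{equation}
In case (i), $\zeta\ge2\kappa_g$ implies $\|g_k\|\ge G_k/2\ge\zeta\delta_k/2\ge\eta_2\delta_k$. Hence $(1-\eta_1)\pi_k\ge(\kappa_e+2\epsilon_f)\delta_k^2$, and \eqref{true} together with $J_k$ gives $f_k-f_k^s\ge\eta_1\pi_k$.

For (ii), let $c_1=\eta_1\kappa_d/2$. Let $B_k$ be the event that the iteration is successful but $f(x_k)-f(x_{k+1})<c_1\|g_k\|\delta_k$. A success on $J_k$ decreases $f$ by at least
$$
2c_1\|g_k\|\delta_k-2\epsilon_f\delta_k^2\ge c_1\|g_k\|\delta_k,
$$
so $B_k\subseteq J_k^c$. If $\eta_2\ge2\kappa_e/\kappa_d$, then \eqref{true} also gives $B_k\subseteq I_k^c$. In both cases $\Prob(B_k\mid\F_k)\le q$. Now set
$$
\mu=\frac{c_1\eta_2\gamma^2}{2(1-\gamma^2)},\qquad
\sigma_0=\frac{c_1\eta_2\gamma^2}{2\zeta}\le\frac{c_1}4,\qquad
w_k=\delta_k\max\{G_k,\zeta\delta_k\}.
$$
An unsuccessful iteration has $\Delta\Phi_k=-\sigma_0\zeta\delta_k^2$. A successful one outside $B_k$ has
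$$
\Delta\Phi_k\le-c_1\|g_k\|\delta_k+\tfrac12c_1\eta_2\delta_k^2\le-\tfrac12c_1\|g_k\|\delta_k\le-\sigma_0\zeta\delta_k^2 .
$$
Thus $\Delta\Phi_k\le0$ outside $B_k$. Moreover $\Delta\Phi_k\le-\sigma_0w_k$ on $I_k\cap J_k$: if $G_k\ge\zeta\delta_k$, use (i) and $\|g_k\|\ge G_k/2$. In every case
$$
\Delta\Phi_k\le\kappa_sG_k\delta_k+\tfrac12(L\kappa_s^2+c_1\eta_2)\delta_k^2\le2\kappa_sw_k .
$$
Since $q\le\sigma_0/(8\kappa_s)$, we conclude that $\E_k\Delta\Phi_k\le(-\alpha\beta\sigma_0+2\kappa_sq)w_k\le-\frac14\sigma_0\zeta\delta_k^2$.
\end{proof}

\begin{remark}\label{rem:source}
The bounds on $\epsilon_f$ and $q$ are used only for part (ii). The results of this section therefore hold whenever $\alpha\beta>1/2$ and (ii) holds for some $\mu,\sigma_1>0$. Part (ii) is the inequality on which the proof of \cite[Theorem 1]{mpr} rests, and \cite[Corollary 1]{mpr} requires $\alpha\beta>1/2$.
\end{remark}

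The decrease in (ii) is weak when $\delta_k$ is much smaller than $G_k$. The next lemma repairs this with a negative power of $\delta_k$. A similar contraction of inverse moments appears in \cite[Lemma 2.2]{dsc1}.

\begin{lemma}\label{lem:Y}
Under Assumptions \ref{hp:steps}--\ref{hp:ab} there are $a,\nu,\sigma,C_0>0$ such that $Y_k:=\mu\delta_k^2+\nu G_k^{2+a}\delta_k^{-a}$ satisfies
\begin{equation}\label{Y}
\E_k[\Delta f(x_k)+\Delta Y_k]\le-\sigma Y_k,\qquad Y_{k+1}\le C_0Y_k,\qquad \delta_k^2+G_k^2\le C_0Y_k .
\end{equation}
These constants depend only on $\eta_1,\eta_2,\gamma$ and the constants in the assumptions.
\end{lemma}

\begin{proof}
Since $\alpha\beta>1/2$, for small $a>0$ we have $\chi_0:=\alpha\beta\gamma^a+(1-\alpha\beta)\gamma^{-a}<1$. Choose $\bar\zeta\ge\zeta$ with $\chi:=(1+L\kappa_s/\bar\zeta)^{2+a}\chi_0<1$, and let $A_k=G_k^{2+a}\delta_k^{-a}$. We always have $G_{k+1}\le G_k+L\kappa_s\delta_k$.

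If $G_k\ge\bar\zeta\delta_k$, Lemma \ref{lem:drift}(i) gives $\E_kA_{k+1}\le\chi A_k$. Otherwise $A_{k+1}\le C_A\delta_k^2$, where $C_A=\gamma^{-a}(\bar\zeta+L\kappa_s)^{2+a}$. With $\nu=\sigma_1/(2C_A)$ we obtain in both cases
$$
\E_k[\Delta\Phi_k+\nu\Delta A_k]\le-\tfrac12\sigma_1\delta_k^2-\nu(1-\chi)A_k ,
$$
which gives the first claim. The other two follow from $\delta_{k+1}\le\delta_k/\gamma$ and
$$
A_{k+1}\le\gamma^{-a}(1+L\kappa_s)^{2+a}\max\{A_k,\delta_k^2\},\qquad G_k^2\le\max\{A_k,\delta_k^2\}.
$$
\end{proof}

This already recovers the conclusion of \cite[Theorem 3]{mpr}.

\begin{corollary}\label{cor:grad}
Under Assumptions \ref{hp:steps}--\ref{hp:ab}, $\E\sum_kY_k<\infty$. Almost surely $Y_k\to0$, $G_k\to0$, and $f(x_k)$ converges.
\end{corollary}

\begin{proof}
Summing the first inequality in \eqref{Y} gives $\sigma\E\sum_kY_k\le f(x_0)-\inf f+Y_0$. Both $G_k^2$ and
\begin{equation}\label{df}
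|\Delta f(x_k)|\le\kappa_sG_k\delta_k+\tfrac12L\kappa_s^2\delta_k^2
\end{equation}
are bounded by a multiple of $Y_k$, so they are summable almost surely.
\end{proof}

\subsection{Convergence analysis}

The following lemma is the main tool. It concerns a supermartingale $U_k+W_k$, where $W_k$ is positive and may jump by a constant factor, while $U_k$ has either sign and moves at a speed governed by a nearly constant quantity $\Gamma_k$. It produces a supermartingale that is homogeneous of an arbitrarily small degree $b$. Only $\varepsilon$ has to be small in terms of $b$; the constants $\sigma$ and $C$ are arbitrary.

\begin{lemma}\label{lem:pot}
Let $b,\sigma\in(0,1)$ and $C\ge1$. There are $\varepsilon,C'>0$ and a continuous function $\mathcal V$ on $\R\times[0,\infty)^2$, with $|\mathcal V(U,\Gamma,W)|\le C'(|U|+\Gamma+W)^b$, that have the following property. For each $k$, let $U_k\in\R$, $\Gamma_k\ge0$ and $W_k>0$ be bounded and $\F_k$-measurable. On any event in $\F_k$ on which
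\begin{subequations}\label{H}
\begin{gather}
\E_k[\Delta U_k+\Delta W_k]\le-\sigma W_k,\qquad W_{k+1}\le CW_k,\qquad \Gamma_k\le CW_k,\label{Ha}\\
|\Delta U_k|\le C\sqrt{\Gamma_kW_k}+\varepsilon W_k,\qquad |\Delta\Gamma_k|\le\varepsilon W_k,\label{Hb}
\end{gather}
\end{subequations}
the process $V_k=\mathcal V(U_k,\Gamma_k,W_k)$ satisfies $\E_k\Delta V_k\le-W_k(|U_k|+W_k)^{b-1}$.
\end{lemma}

\begin{proof}
\emph{The potential.} For $\xi\in\R^2\setminus\{0\}$ let $\psi(\xi)=\xi_1\|\xi\|^{b-1}$. Then
$$
\partial_1\psi(\xi)=(b\xi_1^2+\xi_2^2)\|\xi\|^{b-3}\in\big[b\|\xi\|^{b-1},\|\xi\|^{b-1}\big].
$$
Define $D(\xi)>0$ by $bD(\xi)^{b-1}=\partial_1\psi(\xi)$, and let $\psi(0)=D(0)=0$. The function $D$ is smooth away from the origin, positively homogeneous of degree one, and satisfies $b^{1/(1-b)}\|\xi\|\le D(\xi)\le\|\xi\|$. For $w\ge0$ set
$$
\Psi(\xi,w):=\psi(\xi)+(D(\xi)+w)^b-D(\xi)^b .
$$
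Then $|\Psi(\xi,w)|\le\|\xi\|^b+w^b$. Moreover, $\Psi$ is concave in $w$, with
\begin{equation}\label{P1}
\partial_w\Psi(\xi,w)\ge b(\|\xi\|+w)^{b-1}\qquad(w>0).
\end{equation}
We need two more estimates, with a constant $M\ge1$ depending only on $b$. Let $d>0$ and $\|\xi'-\xi\|\le d$. First,
\begin{equation}\label{P2}
|\Psi(\xi',w)-\Psi(\xi,w)|\le Md(\|\xi\|+d)^{b-1}.
\end{equation}
Indeed, $\|\nabla_\xi\Psi(\xi,w)\|=O(\|\xi\|^{b-1})$ uniformly in $w$. If $d\le\|\xi\|/2$, integrate along the segment from $\xi$ to $\xi'$. Otherwise $\|\xi\|+d\le3d$, and integrating from the origin to $\xi$ and to $\xi'$ gives a bound $O(d^b)$, as required.

Second, if $d\le\|\xi\|/2$ and $w,w'\in[0,d]$, then
\begin{equation}\label{P3}
\Psi(\xi',w')-\Psi(\xi,w)\le\partial_1\psi(\xi)(\xi_1'-\xi_1+w'-w)+M\|\xi\|^{b-1}|\xi_2'-\xi_2|+M\|\xi\|^{b-2}d^2 .
\end{equation}
To see this, expand both terms on the left around $(\xi,0)$. By the choice of $D$, the gradient of $\Psi$ at that point is $(\partial_1\psi,\partial_2\psi,\partial_1\psi)(\xi)$. The second derivatives of $\Psi$ are bounded on $\{1/2\le\|\xi\|\le3/2,\ 0\le w\le1/2\}$. Since $\Psi$ is homogeneous of degree $b$, the remainders are $O(\|\xi\|^{b-2}d^2)$.

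\emph{The parameters.} Choose $\tau\in(0,\sigma/2]$ with $M\tau^b\le b\sigma/4$, and set
$$
K=\frac{64MC^6}{b\sigma\tau^2},\qquad\varepsilon=\frac{\tau}{4K}.
$$
Let $\xi=(U_k,K\Gamma_k)$, $\xi'=(U_{k+1},K\Gamma_{k+1})$, $W=W_k$ and $W'=W_{k+1}$. By \eqref{Hb},
$$
\|\xi'-\xi\|\le C\sqrt{\Gamma_kW}+\tau W/2 .
$$
We claim that
\begin{equation}\label{claim}
\E_k\Psi(\xi',W')-\Psi(\xi,W)\le-\tfrac14b\sigma\,W(\|\xi\|+W)^{b-1}.
\end{equation}

\emph{Case 1: $\Gamma_k\le\tau^2W/(4C^2)$.} Here $\|\xi'-\xi\|\le\tau W$. In particular $|\Delta U_k|\le\sigma W/2$, so $\E_k[W'-W]\le-\sigma W/2$. Concavity and \eqref{P1} give
$$
\E_k\Psi(\xi,W')-\Psi(\xi,W)\le-\tfrac12b\sigma\,W(\|\xi\|+W)^{b-1}.
$$
By \eqref{P2} with $d=\tau W$, and since $\|\xi\|+\tau W\ge\tau(\|\xi\|+W)$,
$$
\Psi(\xi',W')-\Psi(\xi,W')\le M\tau^b\,W(\|\xi\|+W)^{b-1}.
$$
Adding the two bounds proves \eqref{claim}.

\emph{Case 2: $\Gamma_k>\tau^2W/(4C^2)$.} Here $W\le4C^2\|\xi\|/(K\tau^2)$. With $d=2C^2W$, the quantities $\|\xi'-\xi\|$, $W$ and $W'$ are at most $d$, and $d\le\|\xi\|/2$. Thus \eqref{P3} and \eqref{H} give
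$$
\E_k\Psi(\xi',W')-\Psi(\xi,W)\le W\|\xi\|^{b-1}\Big(-b\sigma+MK\varepsilon+\frac{16MC^6}{K\tau^2}\Big)\le-\tfrac12b\sigma\,W\|\xi\|^{b-1},
$$
which again implies \eqref{claim}.

Finally, $\|\xi\|+W\le(1+KC)(|U_k|+W)$. We may therefore take
$$
\mathcal V(U,\Gamma,W)=\frac{4(1+KC)}{b\sigma}\,\Psi\big((U,K\Gamma),W\big).
$$
\end{proof}

The next lemma turns a local potential of this kind into finite length. The potential may be negative, and the iterates are not assumed to stay in the region where it decreases.

\begin{lemma}\label{lem:capture}
Let Assumptions \ref{hp:steps}--\ref{hp:ab} hold, let \eqref{loj} hold on $B(\bar x,2r)$, and let $0<b\le1-\theta$. Set $Z_k:=|f(x_k)-f(\bar x)|+Y_k$. Suppose that there are constants $C,\bar z>0$, $k_0\ge0$ and an adapted process $V_k$ with $|V_k|\le CZ_k^b$, such that
$$
\E_k\Delta V_k\le-Y_kZ_k^{b-1}\quad\text{whenever } k\ge k_0,\ x_k\in B(\bar x,2r),\ Z_k\le\bar z .
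$$
Then, almost surely on the event that $\{x_k\}$ has a cluster point in $B(\bar x,r)$, we have $f(x_k)\to f(\bar x)$ and
\begin{equation}\label{sums}
\sum_k\delta_k<\infty,\qquad\sum_kY_kZ_k^{b-1}<\infty .
\end{equation}
\end{lemma}

\begin{proof}
About $Y_k$ we use only the almost sure limits in Corollary \ref{cor:grad} and the bounds
\begin{equation}\label{weak}
\delta_k^2+G_k\delta_k=O(Y_k),\qquad Y_{k+1}=O(Y_k),
\end{equation}
with deterministic constants. By \eqref{df} these imply $Z_{k+1}=O(Z_k)$. If $x_k\in B(\bar x,2r)$ and $Z_k\le1$, then \eqref{loj} gives
\begin{equation}\label{len}
\delta_kZ_k^{1-b}\le\delta_kZ_k^\theta\le\kappa_LG_k\delta_k+\delta_kY_k^{1/2}\le C_1Y_k
\end{equation}
for a constant $C_1$.

Let $0<z\le\min\{1,\bar z\}$. Call $k\ge k_0$ an entry time if $x_k\in B(\bar x,r)$ and $Z_k\le z$. For such $k$, let $T$ be the first $j\ge k$ with $x_j\notin B(\bar x,2r)$ or $Z_j>z$. Up to and including time $T$ we have $|V_j|=O(z^b)$. Summing the drift of the stopped process gives
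$$
\E_kS\le C_2z^b,\qquad S:=\sum_{k\le j<T}Y_jZ_j^{b-1},
$$
with $C_2$ independent of $z$ and $k$. Fix $z$ such that $2\kappa_sC_1C_2z^b\le r$. By Markov's inequality, $\kappa_sC_1S\le r$ with conditional probability at least $1/2$. In that case \eqref{len} shows that the path from time $k$ to time $T$ has length at most $r$, so it does not leave $B(\bar x,2r)$. Then either $T=\infty$ and \eqref{sums} holds, or $Z_T>z$.

Let $\mathcal E_i$ be the event that \eqref{sums} holds or $Z_j>z$ for some $j\ge i$. We have shown that $\Prob(\mathcal E_i\mid\F_k)\ge1/2$ at every entry time $k\ge i$. By L\'evy's zero-one law, $\Prob(\mathcal E_i\mid\F_k)$ tends to the indicator of $\mathcal E_i$. Hence, almost surely, if there are infinitely many entry times then every $\mathcal E_i$ occurs.

Now suppose that $x^*\in B(\bar x,r)$ is a cluster point. It is stationary, so $f(x^*)=f(\bar x)$ by \eqref{loj}. Since $f(x_k)$ converges, $Z_k\to0$. There are thus infinitely many entry times, and for large $i$ the event $\mathcal E_i$ can occur only through \eqref{sums}.
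\end{proof}

We now verify the hypotheses of Lemma \ref{lem:pot} near a second-order point. The splitting is a linearized form of the Lyapunov--Schmidt reduction, whose use with \L ojasiewicz inequalities goes back to \cite{simon}.

\begin{lemma}\label{lem:split}
Let Assumptions \ref{hp:steps}--\ref{hp:ab} hold, let $\bar x$ be a second-order \L ojasiewicz point with exponent $\theta$, and let $0<b\le1-\theta$. Then the hypotheses of Lemma \ref{lem:capture} hold for some $r>0$.
\end{lemma}

\begin{proof}
Let $H=\nabla^2f(\bar x)$, let $H^\dagger$ be its pseudoinverse, and let $\Pi$ be the orthogonal projector onto its kernel. With $d_k=\nabla f(x_k)$ define
$$
Q_k=\tfrac12d_k^TH^\dagger d_k,\qquad U_k=f(x_k)-f(\bar x)-Q_k,\qquad W_k=Y_k+Q_k,\qquad\Gamma_k=\|\Pi d_k\|^2 .
$$
Since $H\succeq0$ we have $Q_k\ge0$; this is the only use of the sign of $H$. Therefore
$$
Y_k\le W_k\le(1+C_0\|H^\dagger\|)Y_k .
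$$
As $U_k+W_k=f(x_k)-f(\bar x)+Y_k$, the bounds \eqref{Y} give \eqref{Ha}, with constants that depend only on $H$ and on those of Lemma \ref{lem:Y}.

Let $\omega\in(0,1]$. Choose $r$ such that \eqref{loj} and $\|\nabla^2f-H\|\le\omega$ hold on $B(\bar x,3r)$. Choose $\bar z$ such that $Z_k\le\bar z$ implies $\kappa_s\delta_k\le r$. Suppose that $x_k\in B(\bar x,2r)$ and $Z_k\le\bar z$, and let $h=x_{k+1}-x_k$. Then $\|h\|+\|d_k\|=O(\sqrt{W_k})$ and
$$
d_{k+1}=d_k+Hh+e,\qquad\|e\|\le\omega\|h\| .
$$
Using $H^\dagger H=I-\Pi$, $HH^\dagger H=H$ and $\Pi H=0$, we find
\begin{align*}
\Delta f(x_k)&=d_k^Th+\tfrac12h^THh+O(\omega W_k),\\
\Delta Q_k&=d_k^T(I-\Pi)h+\tfrac12h^THh+O(\omega W_k),\\
\Delta\Gamma_k&=\|\Pi d_k+\Pi e\|^2-\|\Pi d_k\|^2=O(\omega W_k),
\end{align*}
with implied constants independent of $\omega$. Subtracting the second line from the first gives
$$
\Delta U_k=(\Pi d_k)^Th+O(\omega W_k).
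$$
So \eqref{Hb} holds with $C$ independent of $\omega$ and with $O(\omega)$ in place of $\varepsilon$. Take $\omega$ small enough for Lemma \ref{lem:pot} to apply. Since $W_k\ge Y_k$ and $|U_k|+\Gamma_k+W_k=O(Z_k)$ for all $k$, a constant multiple of $\mathcal V(U_k,\Gamma_k,W_k)$ is the required process.
\end{proof}

We can now state the main result. Its assumptions on $\alpha$ and $\beta$ involve neither $\theta$, nor $\kappa_L$, nor the conditioning of the Hessian.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{hp:steps}--\ref{hp:ab} hold, and let $\{x_k\}$ be generated by Algorithm \ref{alg}. Almost surely, $\nabla f(x_k)\to0$ and the following holds. If some cluster point $x^*$ of $\{x_k\}$ is a second-order \L ojasiewicz point, with exponent $\theta$, then
$$
\sum_k\frac1{\lambda_k}<\infty,\qquad\sum_k\|x_{k+1}-x_k\|<\infty,\qquad x_k\to x^*,
$$
and
\begin{equation}\label{rate}
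\sum_k\big(\|\nabla f(x_k)\|^s+\lambda_k^{-s}\big)<\infty\qquad\text{for every } s>2-\frac1\theta .
\end{equation}
\end{theorem}

\begin{proof}
The first claim is in Corollary \ref{cor:grad}. Let $\mathcal X$ be the set of second-order \L ojasiewicz points, and fix an exponent $\theta(\bar x)$ for each $\bar x\in\mathcal X$. For an integer $i\ge2$, apply Lemma \ref{lem:split} at each $\bar x\in\mathcal X$ with $b=\min\{1/i,1-\theta(\bar x)\}$. Countably many of the resulting balls $B(\bar x,r)$ cover $\mathcal X$. Discard the null sets of Lemma \ref{lem:capture} for these balls and for all $i$.

On a remaining path with a cluster point $x^*\in\mathcal X$ we have $\sum_k\delta_k<\infty$. Since $\|x_{k+1}-x_k\|\le\kappa_s\delta_k$, the length is finite and $x_k\to x^*$. Moreover, with $Z_k=|f(x_k)-f(x^*)|+Y_k$, the series $\sum_kY_kZ_k^{b-1}$ converges for arbitrarily small $b>0$. For large $k$, inequality \eqref{loj} at $x^*$ and \eqref{Y} give $Z_k=O(Y_k^{1/(2\theta)})$. Hence
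$$
\sum_kY_k^{1-(1-b)/(2\theta)}<\infty
$$
for arbitrarily small $b$. Since $\delta_k^2+G_k^2\le C_0Y_k\to0$, this proves \eqref{rate}.
\end{proof}

By \eqref{rate}, the number of indices with $\|\nabla f(x_k)\|>\epsilon$ is $O(\epsilon^{-s})$, with a random constant, and one can always take $s<1$.

\begin{remark}
The range in \eqref{rate} cannot be enlarged. This is clear for $\theta=1/2$. For $\theta>1/2$, take $f(x)=|x|^m$ near $0\in\R$ with $m=1/(1-\theta)$, and use exact data, fine steps and a small $x_0>0$. Accepted steps have length at most $G_k/\eta_2$, so
$$
x_k\ge x_{k+1}\ge x_k(1-mx_k^{m-2}/\eta_2)>0 .
$$
Since $x_k\to0$, the series $\sum_kx_k^{m-2}$ diverges. Its terms are a constant multiple of $G_k^{2-1/\theta}$.
\end{remark}

For analytic objectives only one way of failing remains.

\begin{corollary}\label{cor:analytic}
Let Assumptions \ref{hp:steps}--\ref{hp:ab} hold and let $f$ be real analytic. Almost surely, either $\|x_k\|\to\infty$, or $x_k$ converges to a stationary point, or every cluster point is a strict saddle that is not isolated among the stationary points.
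\end{corollary}

\begin{proof}
Suppose that $\{x_k\}$ does not converge and has a cluster point $x^*$. By Theorem \ref{thm:main}, $x^*$ is a strict saddle. Since $\|x_{k+1}-x_k\|\to0$, every sufficiently small sphere around $x^*$ contains a cluster point, and all cluster points are stationary.
\end{proof}

\section{\name{} with a tightened acceptance test}\label{sec:tight}

In this section we remove the last alternative of Corollary \ref{cor:analytic} without increasing $\alpha$ or $\beta$. We replace the first condition in \eqref{test} by
\begin{equation}\label{tight}
\|g_k\|\ge\eta_2t_k\delta_k,
\end{equation}
where $t_k\ge1$ is deterministic and nondecreasing, and
$$
t_k\to\infty,\qquad t_{k+1}/t_k\to1,\qquad\sum_k1/t_k=\infty .
$$
The growth may be arbitrarily slow; one example is $t_k=\log\log(k+16)$. The change amounts to dividing $f$, and hence its curvature, by $t_k$.

\begin{theorem}\label{thm:tight}
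Let Assumptions \ref{hp:steps}--\ref{hp:ab} hold, and run Algorithm \ref{alg} with \eqref{tight}. Almost surely $\nabla f(x_k)\to0$, and if some cluster point is a \L ojasiewicz point, then the iterates have finite length and converge to it. In particular, if $f$ is real analytic, then almost surely either $\|x_k\|\to\infty$ or $x_k$ converges to a stationary point.
\end{theorem}

\begin{proof}
Divide $f,g_k,\pi_k,f_k,f_k^s$ by $t_k$ and keep $s_k,\delta_k$. Iteration $k$ then uses the original test \eqref{test}, and it satisfies Assumptions \ref{hp:steps}--\ref{hp:ab} with the same constants. Lemmas \ref{lem:drift} and \ref{lem:Y} concern a single iteration, so they apply to it. Define
$$
Y_k(t):=\mu t\delta_k^2+\nu t^{-1-a}G_k^{2+a}\delta_k^{-a},\qquad Y_k:=Y_k(t_k).
$$
Multiplying the rescaled form of \eqref{Y} by $t_k$ gives
$$
\E_k[\Delta f(x_k)+Y_{k+1}(t_k)-Y_k]\le-\sigma Y_k,\qquad Y_{k+1}(t_k)\le C_0Y_k,\qquad t_k\delta_k^2+\frac{G_k^2}{t_k}\le C_0Y_k .
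$$
Since $Y_{k+1}\le(t_{k+1}/t_k)Y_{k+1}(t_k)$, the bounds \eqref{weak} hold, and for all large $k$
\begin{equation}\label{Yt}
\E_k[\Delta f(x_k)+\Delta Y_k]\le-\tfrac12\sigma Y_k .
\end{equation}
As in Corollary \ref{cor:grad}, almost surely $\sum_kY_k<\infty$ and $f(x_k)$ converges. Also
$$
|G_{k+1}^2-G_k^2|\le2L\kappa_sG_k\delta_k+L^2\kappa_s^2\delta_k^2=O(Y_k),
$$
so $G_k$ converges. Its limit is zero, because $\sum_kG_k^2/t_k<\infty$ and $\sum_k1/t_k=\infty$. Thus all the properties of $Y_k$ used in the proof of Lemma \ref{lem:capture} remain true.

Let $\bar x$ be a \L ojasiewicz point with exponent $\theta$. Take
$$
b=1-\theta,\qquad U_k=f(x_k)-f(\bar x),\qquad W_k=Y_k,\qquad\Gamma_k=G_k^2/t_k .
$$
Condition \eqref{Ha} holds for large $k$, by \eqref{Yt} and the bounds preceding it. By \eqref{df} and the bound on $|G_{k+1}^2-G_k^2|$,
$$
|\Delta U_k|\le\kappa_s\sqrt{C_0\Gamma_kY_k}+O(Y_k/t_k),\qquad
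|\Delta\Gamma_k|\le O(Y_k/t_k)+(1-t_k/t_{k+1})C_0Y_k .
$$
So \eqref{Hb} holds, for any given $\varepsilon>0$, from a deterministic index on. Lemma \ref{lem:pot} now supplies the process required by Lemma \ref{lem:capture}, for any $r$ such that \eqref{loj} holds on $B(\bar x,2r)$. Countably many of the balls $B(\bar x,r)$ cover the set of \L ojasiewicz points. Hence, almost surely, a \L ojasiewicz cluster point implies $\sum_k\delta_k<\infty$.
\end{proof}

\section{A real analytic counterexample}\label{sec:counter}

In this section we show that the last alternative of Corollary \ref{cor:analytic} does occur for Algorithm \ref{alg}, however reliable the estimates are.

\begin{theorem}\label{thm:counter}
Let $\alpha,\beta,\gamma,\eta_1\in(0,1)$ and $\eta_2,\delta_0,\kappa_g,L>0$ be arbitrary. There exist a trigonometric polynomial $f$ on $\R^4$ with $L$-Lipschitz gradient, a point $x_0$, and $(\alpha,\beta)$-accurate estimates with $\epsilon_f=0$, for which the following holds with probability at least $1/2$. The iterates of Algorithm \ref{alg} with fine steps are bounded, and their cluster points form the segment $\{(0,0,0)\}\times[-1,1]$.
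\end{theorem}

The iterates slide downhill away from the origin along one curve, and downhill back towards it along a second curve tangent to the first. Passing between the curves takes a very short jump. A direction of negative curvature makes $\delta_k$ grow through many scales, and each scale offers a new chance of a wrongly accepted jump, as in the gambler's doubling strategy.

\begin{proof}
Auxiliary symbols in this proof are independent of those in earlier sections.

\emph{Step 1: the objective.} Let $\bar q=(1-\alpha)(1-\beta)$ and
$$
K=\max\Big\{\frac{2\eta_2}L,\frac2{(1-\gamma)^2}\Big\},\qquad
c_0=\eta_2\log\Big(1+\frac L{2\eta_2}\Big),\qquad
\tau=\min\Big\{L,\frac{c_0}4,(1-\eta_1)\eta_2\Big\}.
$$
Choose integers $m\ge1$, $N\ge2$ and a number $\omega\in(0,1/2)$ such that
$$
3K\gamma^m\le1,\qquad\bar q^{\,m}(N-1)\ge2m\log(1/\gamma),\qquad2\omega\eta_2\le\gamma\kappa_g,\qquad4\omega^2\le1-\eta_1 .
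$$
For $x=(u,v,y,z)$ let
$$
f(x)=h(u,v)+L\cos y,\qquad h(u,v)=\epsilon\big(\tfrac13\sin^3v-\sin^{2N}u\,\sin v\big),
$$
with $\epsilon>0$ so small that $\|\nabla^2h\|\le\tau$ everywhere. For small $u>0$ let $w(u)=\arcsin(\sin^Nu)$. On the curves $\mathcal C_\pm=\{v=\pm w(u)\}$ we have
$$
\nabla h=\big(\mp2N\epsilon\sin^{3N-1}u\,\cos u,\ 0\big).
$$
So moving downhill increases $u$ on $\mathcal C_+$ and decreases $u$ on $\mathcal C_-$.

In the slab $0\le y\le\pi/2$ the cosine is concave, so $f(x+s)\le f(x)+\nabla f(x)^Ts+\tau\|s\|^2/2$. A fine step within this slab, tested with exact function values, is therefore accepted if
\begin{equation}\label{accept}
\|g_k\|=G_k\ge\eta_2\delta_k\qquad\text{and}\qquad\|g_k-\nabla f(x_k)\|\le2\omega G_k .
\end{equation}
Indeed, the ratio of actual to predicted decrease is then at least $1-2\omega^2-\tau/(2\eta_2)\ge\eta_1$.

\emph{Step 2: the stages.} Let $\mathcal A_k,\mathcal B_k$, $k\ge0$, be independent events of probabilities $1-\alpha$ and $1-\beta$, revealed at times $k+1/2$ and $k+1$ respectively. Estimates are exact unless stated otherwise. We will violate $I_k$ only on $\mathcal A_k$ and alter function values only on $\mathcal B_k$, so the estimates are $(\alpha,\beta)$-accurate. Every move in $z$ has the sign $\varsigma$, which is initially $+1$, becomes $-1$ when $z\ge1$, and becomes $+1$ when $z\le-1$.

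The run consists of stages $j=j_0,j_0+1,\dots$, where $j_0$ is large and even. In stage $j$ we write $r=1/j$. Asymptotic notation refers to $j\to\infty$, with deterministic constants. A stage starts with $y=0$ and
\begin{equation}\label{inv}
\delta_k\ge\gamma G_k/\eta_2 .
\end{equation}
An even stage starts on $\mathcal C_+$ at $u=(1+o(1))r$, and its goal is $u\ge2r$. An odd stage starts on $\mathcal C_-$ at $u=(2+o(1))r$, and its goal is $u\le r$. The point $x_0=(1/j_0,w(1/j_0),0,0)$ is a valid start for large $j_0$. Each stage consists of a slide followed by a transfer to the other curve.

\emph{Step 3: the slide.} Here $G_k\asymp r^{3N-1}$. If $G_k<\eta_2\delta_k$, return exact data; the step is rejected. Otherwise let $s$ be the vector of length $\delta_k$ whose $(u,v)$-part is the downhill chord of the current curve of length $\delta_k\cos\omega$, and whose $z$-part is $\varsigma\delta_k\sin\omega$. Return $g_k=-G_ks/\delta_k$, so that $s_k=s$. The chord has slope $O(r^{N-1})$, so
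$$
\|g_k-\nabla f(x_k)\|\le\big(\omega+O(r^{N-1})\big)G_k\le2\omega G_k .
$$
By \eqref{accept} the step is accepted, and by \eqref{inv} the event $I_k$ occurs. Rejections preserve \eqref{inv}. So do acceptances, since they change $G_k$ by a factor $1+o(1)$.

Accepted steps have length $\asymp r^{3N-1}$, so the goal is reached after finitely many iterations. By then $z$ has travelled a total distance of at least $\frac r2\tan\omega$. We take one more accepted step of the same kind, with the component $+\delta_k\sin\omega$ placed in $y$ instead of $z$. Let $k_1$ be the index of the resulting iterate. Then
$$
y_{k_1}\asymp\delta_{k_1}\asymp r^{3N-1},\qquad y_{k_1}\le K\delta_{k_1}.
$$

\emph{Step 4: the transfer.} Write $\xi_k=(u_k,v_k,y_k)$ and $\xi^*=(u_{k_1},-v_{k_1},0)$. For $k\ge k_1$ apply the first rule that fits.
\begin{itemize}
\item If $\delta_k>r$, declare failure and return exact data forever.
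\item If $y_k\le K\delta_k$ and $\mathcal A_k$ occurs, choose $s$ of length $\delta_k$ as follows. If $\|\xi_k-\xi^*\|\le\delta_k$, then $s$ takes $\xi_k$ to $\xi^*$ and has its remaining length in $z$; call this a jump. Otherwise $s$ moves only $z$. Return
$$
g_k=-\big(\eta_2\delta_k+2\eta_1^{-1}\sup\|\nabla f\|\big)s/\delta_k .
$$
On $\mathcal B_k$ return $f_k=f(x_k)$ and $f_k^s=f_k-\pi_k$, so that $s$ is accepted. Outside $\mathcal B_k$ the exact values reject $s$, by the size of $g_k$.
\item Otherwise return exact data.
\end{itemize}
The stage ends when a jump is accepted. Until then $y_k$ is nondecreasing. We prove two bounds for the iterates of the transfer.

First, with $\bar\delta_k=\max_{k_1\le l<k}\delta_l\le r$, we have for $k>k_1$
\begin{equation}\label{ybound}
y_k\le(2-\gamma)K\bar\delta_k\le1 .
\end{equation}
We argue by induction on $k$. An iteration $l<k$ with $y_l>K\delta_l$ uses exact data and has $G_l\ge L\sin y_l\ge Ly_l/2\ge\eta_2\delta_l$. It is successful by \eqref{accept}. Let $i<k$ be the last index of the transfer with $y_i\le K\delta_i$. The iterations strictly between $i$ and $k$ are successful, so their steps have total length at most $\bar\delta_k/(1-\gamma)$. Therefore
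$$
y_k\le\Big(K+1+\frac1{1-\gamma}\Big)\bar\delta_k\le(2-\gamma)K\bar\delta_k .
$$

Second,
\begin{equation}\label{dist}
r^N\le\|\xi_k-\xi^*\|\le y_k+2^{N+2}r^N .
\end{equation}
Before the jump, $(u,v)$ moves only through steps $-\chi\nabla f(x_l)$ with $\chi=\delta_l/G_l\le1/\eta_2$. Such a step multiplies $\|\nabla h\|$ by at most $e^{\tau\chi}$. It multiplies $y$ by at least $1+L\chi/2\ge e^{c_0\chi}$, by concavity of the logarithm. The sum $S$ of these numbers $\chi$ thus satisfies $y_{k_1}e^{c_0S}\le1$. Since $\tau\le c_0/4$, the displacement of $(u,v)$ is at most
$$
\|\nabla h(u_{k_1},v_{k_1})\|\,Se^{\tau S}=O\big(y_{k_1}^{3/4}\log(1/y_{k_1})\big)=o(r^N).
$$
Now \eqref{dist} follows, because $2w(u_{k_1})$ lies between $(2-o(1))r^N$ and $(2^{N+1}+o(1))r^N$.

By \eqref{dist}, after an accepted jump $\delta_k\ge r^N$, while $G_k=O(r^{3N-1})$. So \eqref{inv} holds and the next stage has a valid start.

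\emph{Step 5: the probability of failure.} During a transfer, rejections occur only when $\delta_k\ge y_{k_1}/K$, so $\delta_k$ is bounded away from zero. Each iteration is successful with conditional probability at least $\bar q$, and a long enough run of successes makes $\delta_k>r$. Hence the transfer ends almost surely, by a jump or by failure.

All values of $\delta_k$ belong to $\delta_0\gamma^{\mathbb Z}$. Let $d_0$ be the least element of this set with $\gamma Kd_0\ge2^{N+2}r^N$, and let $d_i=\gamma^{-mi}d_0$. Note that $d_0>\delta_{k_1}$. The largest $i$ with $d_i\le r$ is
$$
n_j=\frac{(N-1)\log j}{m\log(1/\gamma)}+O(1).
$$
Let $T_i$ be the first iteration of the transfer with $\delta_k=d_i$, with $T_i=\infty$ if there is none. Failure requires $T_{n_j}<\infty$.

Let $i<n_j$ and $k=T_i<\infty$. Then $\bar\delta_k=\gamma d_i$, so \eqref{ybound} and \eqref{dist} give
$$
y_k\le Kd_i,\qquad\|\xi_k-\xi^*\|\le3K\gamma d_i\le\gamma^{1-m}d_i .
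$$
Suppose that $\mathcal A_l\cap\mathcal B_l$ occurs for $l=k,\dots,k+m-1$. Then steps in $z$ are accepted, leaving $\xi$ unchanged and increasing $\delta$, until a jump is accepted. This happens at the latest when $\delta=\gamma^{1-m}d_i$, so $T_{i+1}=\infty$. Consequently, given the history up to $T_i$, the probability that $T_{i+1}<\infty$ is at most $1-\bar q^{\,m}$. By the choice of $N$, stage $j$ fails with probability at most
$$
(1-\bar q^{\,m})^{n_j}=O(j^{-2}).
$$

For large $j_0$, with probability at least $1/2$ no stage fails. On this event $(u,v,y)$ and the accepted steps are $O(1/j)$ during stage $j$, while $z$ travels a total distance of at least $\sum_j\tan\omega/(2j)=\infty$. By the rule for $\varsigma$, the coordinate $z$ crosses $[-1,1]$ infinitely often, with steps and overshoots tending to zero. This proves the theorem.
\end{proof}

\begin{remark}
Outside $\mathcal A_k$, the model $f(x_k)+g_k^Ts$ is fully linear on the ball of radius $\delta_k$, with constants $\kappa_g+L/2$ for the values and $\kappa_g+L$ for the gradients. Since all parameters in Theorem \ref{thm:counter} are arbitrary, they can be chosen to satisfy Assumption \ref{hp:ab} and the hypotheses of \cite[Theorem 1 and Corollary 1]{mpr}. The Hessian at every cluster point is $\operatorname{diag}(0,0,-L,0)$.
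\end{remark}

\section{Conclusions}\label{sec:concl}

We have strengthened the almost sure convergence theorem for \name{} from the gradients to the iterates, keeping the accuracy probabilities fixed and independent of the \L ojasiewicz exponent. For real analytic objectives, a bounded run can fail to converge only by accumulating on nonisolated strict saddles. This failure is possible for all $\alpha,\beta<1$, and an arbitrarily slow tightening of the gradient test excludes it.

Our quantitative result is a summability bound, and we have not proved a rate for $\|x_k-x^*\|$. The estimates in the counterexample are adversarial, as Definition \ref{def:acc} permits; whether plain subsampling can produce the same behaviour remains open. So does the extension to Kurdyka--\L ojasiewicz inequalities that are not of power type.

\begin{thebibliography}{99}
\small
\bibitem{ama} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

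\bibitem{ab} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116:5--16, 2009.

\bibitem{bergou} E. Bergou, Y. Diouane, V. Kungurtsev, and C. W. Royer. A stochastic Levenberg--Marquardt method using random models with complexity results. \emph{SIAM/ASA J. Uncertain. Quantif.}, 10:507--536, 2022.

\bibitem{blanchet} J. Blanchet, C. Cartis, M. Menickelly, and K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. \emph{INFORMS J. Optim.}, 1:92--119, 2019.

\bibitem{calandra} H. Calandra, S. Gratton, E. Riccietti, and X. Vasseur. On high-order multilevel optimization strategies. \emph{SIAM J. Optim.}, 31:307--330, 2021.

\bibitem{storm} R. Chen, M. Menickelly, and K. Scheinberg. Stochastic optimization using a trust-region method and random models. \emph{Math. Program.}, 169:447--487, 2018.

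\bibitem{dk} S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes. \emph{J. Mach. Learn.}, 3, 2024.

\bibitem{dsc1} K. J. Dzahini, S. Shashaani, and C. Cartis. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part I. arXiv:2611.10296, 2026.

\bibitem{frc} J.-B. Fest, A. Repetti, and E. Chouzenoux. A stochastic use of the Kurdyka--\L ojasiewicz property: investigation of optimization algorithms behaviours in a non-convex differentiable framework. arXiv:2302.06447, 2023.

\bibitem{gst} S. Gratton, A. Sartenaer, and Ph. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. \emph{SIAM J. Optim.}, 19:414--444, 2008.

\bibitem{kong} W. Kong. A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074, 2026.

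\bibitem{loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IHES lecture notes, 1965.

\bibitem{mpr} F. Marini, M. Porcelli, and E. Riccietti. A multilevel stochastic regularized first-order method with application to finite sum minimization. arXiv:2412.11630, 2024.

\bibitem{nash} S. G. Nash. A multigrid approach to discretized optimization problems. \emph{Optim. Methods Softw.}, 14:99--116, 2000.

\bibitem{rmar} M. Porcelli, E. Riccietti, and M. Sutti. RMAR1: a Riemannian multilevel adaptive regularization method with application to fixed-rank problems. arXiv:2611.39016, 2026.

\bibitem{qiu} J. Qiu, B. Ma, X. Li, and A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273, 2024.

\bibitem{sx} K. Scheinberg and M. Xie. Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis. arXiv:2511.19411, 2025.

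\bibitem{dsc2} S. Shashaani, C. Cartis, and K. J. Dzahini. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part II. arXiv:2611.18174, 2026.

\bibitem{simon} L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.}, 118:525--571, 1983.

\bibitem{tadic} V. B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.}, 125:1715--1755, 2015.

\bibitem{yang} Z. Yang, L. Jiang, T. Liu, and M.-C. Yue. An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438, 2026.

\bibitem{zhang} N. Zhang. An inexact Riemannian proximal momentum variance-reduced method: complexity bounds and KL sequential convergence. arXiv:2608.16355, 2026.
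\end{thebibliography}

\end{document}
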